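# RIP-1 MATRICES THAT DEFEAT EVERY SIGN-INVARIANT CONVEX PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price showed that Sequential Sparse Matching Pursuit (SSMP) recovers $k$-sparse signals from any matrix with the $(ck,1/10)$ RIP-1, for a large constant $c$. We show that this theorem cannot be extended to L1 minimization, or to any sign-invariant convex penalty, even one designed for the matrix. For every $\epsilon>0$ and every order $K$, we construct a $(K,\epsilon)$ RIP-1 matrix on which each such penalty (vanishing only at zero) has relative error at least $1-\epsilon$ on some noiseless 2-sparse signal. We also determine how sparse a counterexample can be. For $K\ge 2k\ge4$ and $\epsilon\le 1/1000$, failure on $k$-sparse signals first becomes possible at $(K/(\epsilon k))^{\Theta(1/\epsilon)}$ nonzeros per column. Below this range, an explicit weighted L1 norm gives robust recovery.

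**Index Terms—** Sparse recovery, RIP-1, convex relaxation, lower bounds

## 1. INTRODUCTION

In sparse recovery, one observes $b=Ax+\mu$ for a known matrix $A\in\mathbb R^{m\times n}$, an unknown $k$-sparse signal $x$, and unknown noise $\mu$. The task is to find $\widehat x$ with

$$\|\widehat x-x\|_1=O(\|\mu\|_1).\tag{1}$$

The standard hypothesis for sparse matrices $A$ is the following [2].

**Definition 1.1.** *The matrix $A$ has the $(K,\epsilon)$* RIP-1 *if every $K$-sparse $x$ obeys*

$$(1-\epsilon)\|x\|_1\le\|Ax\|_1\le\|x\|_1 .$$

Price [1] proved that the greedy algorithm SSMP [3] achieves (1) on every matrix with the $(ck,1/10)$ RIP-1, where $c$ is a large constant. (His normalization of $A$ differs from ours by a factor $1-\epsilon$.) The result is presented there as a speedup over L1 minimization, which is said to work for all RIP-1 matrices by [2].

However, the proof in [2] is for expander adjacency matrices, and the general statement is false. Take $d\ge4K/\epsilon$ and

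$$A=\Big[\ \tfrac{1-\epsilon/2}{d}\mathbf 1\ \Big|\ I_d\ \Big].$$

A $K$-sparse $x=(x_0,\dots,x_d)$ has $\|Ax\|_1\ge(1-\frac\epsilon2)(1-\frac{2K}d)|x_0|+\sum_{i\ge1}|x_i|$, so $A$ has the $(K,\epsilon)$ RIP-1. Yet $e_0$ has the same measurements as a dense vector of norm $1-\epsilon/2$.

Reweighting one coordinate repairs this example. So the real question is whether Price's theorem carries over to convex programming when the objective may be tailored to $A$.

**Definition 1.2.** *A* penalty *is a convex function $R:\mathbb R^n\to[0,\infty)$ that vanishes exactly at $0$ and is unchanged by flipping the signs of coordinates. Its decoder is*

$$\widehat x\in\arg\min\{R(v):Av=b\}.\tag{2}$$

Weighted L1 norms, the elastic net, sorted L1 norms, group norms and the $k$-support norm are all penalties. We allow $R$ to depend on $A$ and $k$ in any way, and it need not be efficiently computable. Throughout, we write

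$$\rho=\frac{K}{\epsilon k}.$$

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. For all $0<\epsilon\le1/2$ and all integers $k\ge2$ and $K\ge2k$, there is a $(K,\epsilon)$ RIP-1 matrix $A$ with at most $k\rho^{C/\epsilon}$ rows and columns, and at most $\rho^{C/\epsilon}$ nonzeros per column, on which every penalty fails. Namely, for every penalty $R$ there is a $k$-sparse $x\ne0$ such that every solution of (2) with $b=Ax$ has*

$$\|\widehat x-x\|_1\ge(1-\epsilon)\|x\|_1.\tag{3}$$

*Every penalty also fails in this sense on the block diagonal matrix $A\oplus B$, for any matrix $B$.*

Thus the decoder does essentially no better than returning zero, even without noise. Taking $k=2$ shows that no order and no accuracy of the RIP-1 suffice for 2-sparse signals. The failure also occurs at the usual dimensions of expander matrices.

**Corollary 1.4.** *Fix $0<\epsilon\le1/2$ and an integer $c\ge2$. If $k\ge2$ and $n/k$ is large enough, there is a $(ck,\epsilon)$ RIP-1 matrix with $n$ columns, $O(k\log\frac nk)$ rows and $O(\log\frac nk)$ nonzeros per column on which every penalty fails as in (3).*

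For large $c$ and $\epsilon\le1/10$, SSMP succeeds on these same matrices. Our second theorem shows that the sparsity and the number of rows in Theorem 1.3 are optimal for small $\epsilon$, up to the constant $C$.

**Theorem 1.5.** *Let $0<\epsilon\le1/1000$, $K\ge2k$ and $1\le\Delta\le\rho^{1/(100\epsilon)}$. Suppose $A$ has the $(K,\epsilon)$ RIP-1, and has either at most $\Delta$ nonzeros per column or at most $k\Delta$ rows. Then there is a norm $W(v)=\sum_iw_i|v_i|$, with weights computed in one pass over $A$, such that the following holds for all $x$ and $\mu$. With $b=Ax+\mu$, every minimizer $\widehat x$ of $W(v)+3\|Av-b\|_1$ satisfies*

$$\|\widehat x-x\|_1\le\frac1\epsilon\Big(\|\mu\|_1+\min_{k\text{-sparse }x'}\|x-x'\|_1\Big).$$

*In particular, (2) with $R=W$ recovers every noiseless $k$-sparse signal.*

Together, the theorems say how strong the RIP-1 must be to guarantee that some penalty works, when $k\ge2$ and the column sparsity $d$ is large. For a fixed small $\epsilon$, the order must be $K=k\,d^{\Theta(\epsilon)}$. For a fixed ratio $K/k\ge2$, the accuracy must be $\epsilon=\Theta(\log\log d/\log d)$. SSMP needs no dependence on $d$ in either parameter.

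### 1.1. Related work.

The $\ell_2$ RIP with a small constant implies that L1 minimization works [4], and counterexamples such as those of [5] need a large constant. Allen-Zhu, Gelashvili and Razenshteyn [6] extend the positive result to the $\ell_p$ RIP for every $p>1$. For $p=1$ they note that the argument of [2] uses an additional property of the matrix. Theorem 1.3 shows that some additional property is necessary. Traonmilin, Gribonval and Vaiter [7] compare convex regularizers through their $\ell_2$ RIP guarantees, with the regularizer chosen independently of the matrix. We know of no earlier lower bound for RIP-1 matrices against penalties that depend on the matrix.

Several of our tools are borrowed. The construction uses the near-invariance of time averages from the mean ergodic theorem, the Vandermonde independence of the moment curve, and a lifting in the spirit of Tanner codes [8]. The proof of Theorem 1.5 uses the block decomposition of [2, Lemma 16] and a weighted form of a lemma of Indyk and Razenshteyn [9, Lemma 2].

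## 2. THE CONSTRUCTION

Fix $\epsilon,k,K$ as in Theorem 1.3, and set

$$L=\lceil16/\epsilon\rceil,\qquad\lambda=1-\frac1{2L},\qquad Z=\sum_{t=0}^{L-1}\lambda^t,\qquad\theta=\frac{1+\lambda^L}Z .$$

Since $\lambda^L\ge1/2$, we have $L/2\le Z\le L$ and $1/L\le\theta\le4/L$. Let $p$ be the least prime above $256L^3\rho^2+1$. Because $\rho\ge2/\epsilon\ge4$, we have $L\le9\rho$ and $p\le\rho^{O(1)}$.

**A random walk.** Let $V=\mathbb F_p^{4L}$ and $\gamma(\xi)=(\xi,\xi^2,\dots,\xi^{4L})$. Consider the walk on $V$ that adds $\gamma(\xi)$ for a uniform nonzero $\xi\in\mathbb F_p$. Its transition operator is

$$Pe_u=\frac1{p-1}\sum_{\xi\ne0}e_{u+\gamma(\xi)}.$$

Write $\pi_{u,t}=P^te_u$ for the distribution after $t$ steps from $u$. Each vertex $u$ gives two vectors,

$$a_u=\frac1Z\sum_{t=0}^{L-1}\lambda^t\pi_{u,t},\qquad z_u=\frac{\lambda^L\pi_{u,L}-\pi_{u,0}}{1+\lambda^L}.\tag{4}$$

Advancing the first sum by one step changes only its two ends, so

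$$a_u+\theta z_u=\frac\lambda{p-1}\sum_{\xi\ne0}a_{u+\gamma(\xi)}.\tag{5}$$

This identity is the obstruction. Suppose that these vectors are the columns and that we use a weighted L1 norm. Let $a_u$ have the largest weight among the $a_v$. Then the dense right side of (5) is cheaper than the 2-sparse left side. Unlike in the example of Section 1, no choice of weights avoids this.

**Lifting.** To make the column sparsity depend on $K/k$ rather than on $K$, we split each column into $\ell=\lfloor k/2\rfloor\ge k/3$ columns.

There is an absolute $\kappa<1$ such that, for every $\ell$, some 8-regular multigraph on $\ell$ vertices has all nontrivial eigenvalues at most $8\kappa$ in absolute value. For large $\ell$ see [10], and for the finitely many others take a cycle with loops. By König's theorem, the adjacency matrix is a sum of 8 permutation matrices. Expanding a suitable power of it gives $\ell\times\ell$ permutation matrices $\Pi_r$, indexed by $r\in\mathbb F_q$. Here $q$ is a power of 8 with $|V|\le q\le|V|^{O(1)}$, and the mean $M$ of the $\Pi_r$ satisfies

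$$\|My\|_2^2\le\frac{\langle\mathbf 1,y\rangle^2}\ell+\frac{\|y\|_2^2}{|V|}\qquad\text{for all }y\in\mathbb R^\ell.\tag{6}$$

Fix an injection $\iota:V\to\mathbb F_q$. For $u\in V$, $0\le t\le L$ and $i\in[\ell]$, define a probability vector on $V\times\mathbb F_q^2\times[\ell]$ by

$$f_{u,t,i}=\frac1{q^2}\sum_{r,r'\in\mathbb F_q}\pi_{u,t}\otimes e_{(r,r')}\otimes\Pi_{r+r'\iota(u)}e_i .$$

Define $a_{u,i}$ and $z_{u,i}$ by (4), with $f_{u,t,i}$ in place of $\pi_{u,t}$. Let $A_1$ be the matrix with these $2|V|\ell$ columns, and call the corresponding signal coordinates $\alpha_{u,i}$ and $\zeta_{u,i}$.

Finally, let $A_2$ measure the differences $\frac12(\alpha_{u,i}-\alpha_{u,i+1})$ and $\frac12(\zeta_{u,i}-\zeta_{u,i+1})$, for all $u$ and all $i<\ell$. These rows only serve to simplify the kernel. Our matrix is

$$A=\begin{bmatrix}(1-\epsilon/2)A_1\\(\epsilon/2)A_2\end{bmatrix}.$$

It has at most $|V|(q^2+2)\ell$ rows and at most $|V|q^2+2$ nonzeros per column. Since $|V|=\rho^{O(1/\epsilon)}$, its size is as claimed in Theorem 1.3.

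Section 3 shows that $A$ has the RIP-1 in spite of (5). Section 4 extends the argument above from weighted L1 norms to all penalties.

## 3. PROOF OF THE RIP-1

We first show that distinct walk distributions barely overlap. Square roots of vectors are taken coordinatewise.

**Lemma 3.1.** *Let $0\le s,t\le L$. If $s\ne t$, then $\pi_{u,s}$ and $\pi_{u,t}$ have disjoint supports. If $u\ne v$, then*

$$\langle\sqrt{\pi_{u,s}},\sqrt{\pi_{v,t}}\rangle\le\beta:=\sqrt{L/(p-1)} .$$

The reason is that walks from two different vertices can meet only if one of them takes a prescribed step.

*Proof.* Any $4L$ of the vectors $\gamma(\xi)$ with $\xi\ne0$ are linearly independent, by the Vandermonde determinant. Suppose that

$$u+\sum_{i=1}^s\gamma(\xi_i)=v+\sum_{i=1}^t\gamma(\eta_i).$$

Let $\omega(\xi)=|\{i:\xi_i=\xi\}|-|\{i:\eta_i=\xi\}|$. This integer function has at most $2L$ nonzero values, all in $[-L,L]$, and $\sum_\xi\omega(\xi)\gamma(\xi)=v-u$. Two functions with these properties differ in at most $4L$ places, so they agree modulo $p$. As $p>2L$, they are equal. Hence $v-u$ determines $\omega$.

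If $u=v$, then $\omega=0$ and $s-t=\sum_\xi\omega(\xi)=0$. This proves the first claim.

Now let $u\ne v$, and assume that the two supports meet. Then $\omega\ne0$. After exchanging the two walks if necessary, $\omega(\xi^*)>0$ for some $\xi^*$. Every $s$-step walk from $u$ that ends in the support of $\pi_{v,t}$ must then use the step $\xi^*$. So $\pi_{u,s}$ gives that support mass at most $L/(p-1)$, and Cauchy–Schwarz finishes the proof. □

Small overlaps rule out cancellation in sparse combinations of the lifted vectors.

**Lemma 3.2.** *If $c=(c_{u,t,i})$ has at most $N$ nonzero entries, then*

$$\Big\|\sum c_{u,t,i}f_{u,t,i}\Big\|_1\ge\Big(1-\beta\Big(\frac N\ell+L+1\Big)\Big)\|c\|_1 .$$

*Proof.* Any real numbers $b_1,b_2,\dots$ satisfy

$$\Big|\sum_jb_j\Big|\ge\sum_j|b_j|-\sum_{j\ne j'}\sqrt{|b_jb_{j'}|},\tag{7}$$

where the last sum is over ordered pairs. Indeed, if $|b_1|$ is largest, the left side is at least $\sum_j|b_j|-2\sum_{j>1}|b_j|$, and $|b_j|\le\sqrt{|b_1b_j|}$.

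By the definition of $f$,

$$\langle\sqrt{f_{u,s,i}},\sqrt{f_{v,t,j}}\rangle=\langle\sqrt{\pi_{u,s}},\sqrt{\pi_{v,t}}\rangle\cdot\Pr_{r,r'}\big[\Pi_{r+r'\iota(u)}e_i=\Pi_{r+r'\iota(v)}e_j\big].$$

If $u=v$, this vanishes unless $(s,i)=(t,j)$. If $u\ne v$, the two permutation indices are independent and uniform, so it is at most $\beta\langle Me_i,Me_j\rangle$.

Put $y_i=\sum_{u,t}\sqrt{|c_{u,t,i}|}$. We apply (7) in each coordinate and sum. Since $M$ is nonnegative, this gives

$$\Big\|\sum c_{u,t,i}f_{u,t,i}\Big\|_1\ge\|c\|_1-\beta\|My\|_2^2 .$$

By Cauchy–Schwarz, $\langle\mathbf 1,y\rangle^2\le N\|c\|_1$ and $\|y\|_2^2\le(L+1)|V|\,\|c\|_1$. The claim now follows from (6). □

**Corollary 3.3.** *The matrix $A$ has the $(K,\epsilon)$ RIP-1.*

*Proof.* Every column of $A$ has $\ell_1$ norm at most 1, which gives the upper bound.

For the lower bound, let $x=(\alpha,\zeta)$ be $K$-sparse. Expand $A_1x=\sum c_{u,t,i}f_{u,t,i}$ using (4). Then $c$ has at most $LK$ nonzeros. Two coordinates of $x$ contribute to the same coefficient only when $t=0$, where

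$$c_{u,0,i}=\frac{\alpha_{u,i}}Z-\frac{\zeta_{u,i}}{1+\lambda^L}.$$

Hence $\|c\|_1\ge\|x\|_1-\frac2Z\|\alpha\|_1\ge(1-\epsilon/4)\|x\|_1$. Our choice of $p$ gives $\beta\le1/(16L\rho)$, so

$$\beta\Big(\frac{LK}\ell+L+1\Big)\le\frac{4\beta LK}k\le\frac\epsilon4 .$$

By Lemma 3.2, $\|Ax\|_1\ge(1-\epsilon/2)(1-\epsilon/4)^2\|x\|_1\ge(1-\epsilon)\|x\|_1$. □

## 4. ANALYSIS OF CONVEX PENALTIES

For $\alpha,\zeta\in\mathbb R^V$, let $[\alpha,\zeta]$ denote the signal with $\alpha_{u,i}=\alpha_u$ and $\zeta_{u,i}=\zeta_u$ for all $i$.

**Lemma 4.1.** *The kernel of $A$ consists of the vectors*

$$h(g)=[(I-\lambda P)g,\ \theta g],\qquad g\in\mathbb R^V.$$

*Moreover, $\|h(g)\|_1\ge2\ell|g_u|$ for every $u\in V$.*

*Proof.* The kernel of $A_2$ is the set of all vectors $[\alpha,\zeta]$. Since $\sum_if_{u,t,i}=\pi_{u,t}\otimes q^{-2}\mathbf 1$, such a vector lies in the kernel of $A_1$ exactly when $\sum_u(\alpha_ua_u+\zeta_uz_u)=0$.

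Let $Q=\frac1Z\sum_{t<L}(\lambda P)^t$. Then $a_u=Qe_u$ and $\theta z_u=-Q(I-\lambda P)e_u$. The matrix $Q(I-\lambda P)=\frac1Z(I-(\lambda P)^L)$ is invertible, because $\lambda P$ is a strict contraction in $\ell_1$. So $Q$ is invertible, and the condition becomes $\alpha=(I-\lambda P)\zeta/\theta$.

For the norm bound, let $y=(I-\lambda P)g$. The entries of $P$ are at most $1/(p-1)$, so $|y_u|\ge|g_u|-\|g\|_1/(p-1)$. Also $\sum_vy_v=(1-\lambda)\sum_vg_v$. Therefore

$$\|y\|_1\ge2|y_u|-\Big|\sum_vy_v\Big|\ge2|g_u|-\Big(\frac2{p-1}+\frac1{2L}\Big)\|g\|_1\ge2|g_u|-\theta\|g\|_1,$$

using $p-1\ge4L$ and $\theta\ge1/L$. Finally, $\|h(g)\|_1=\ell(\|y\|_1+\theta\|g\|_1)$. □

We now prove Theorem 1.3. We work directly with $A'=A\oplus B$, where $B$ may be empty, and pad the vectors $[\alpha,\zeta]$ with zeros.

Let $R$ be a penalty. It is continuous and tends to infinity with $\|v\|_1$, so (2) has solutions. It is also monotone: if $|v_j|\le|v'_j|$ for all $j$, then $v$ is a convex combination of sign changes of $v'$, and so $R(v)\le R(v')$.

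Define the optimal value

$$G(y)=\min_{h\in\ker A'}R(y-h).$$

The function $G$ is convex, depends only on $A'y$, and vanishes exactly on $\ker A'$. Choose $u\in V$ to maximize $G([e_u,0])$, and set

$$x^\circ=[e_u,0],\qquad x=[e_u,\theta e_u].$$

Then $x$ has $2\ell\le k$ nonzeros, and $G(x^\circ)>0$ by Lemma 4.1. The vector $x-h(e_u)=[\lambda Pe_u,0]$ is $\lambda$ times an average of vectors $[e_v,0]$. By convexity and the choice of $u$,

$$G(x)\le\lambda G(x^\circ)<G(x^\circ).\tag{8}$$

Let $\widehat x=x-h$ be any solution of (2) for the signal $x$. On the coordinates of $A$, the vector $h$ equals $h(g)$ for some $g$. We claim that $g_u>1/2$.

To see this, compare $x^\circ-h$ with $x-h$. They differ only in the coordinates $\zeta_{u,i}$, where they equal $-\theta g_u$ and $\theta(1-g_u)$ respectively. If $g_u\le1/2$, then $|g_u|\le|1-g_u|$, and monotonicity gives

$$G(x^\circ)\le R(x^\circ-h)\le R(x-h)=G(x).$$

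This contradicts (8), which proves the claim. By Lemma 4.1,

$$\|\widehat x-x\|_1\ge\|h(g)\|_1>\ell=\frac{\|x\|_1}{1+\theta}\ge(1-\epsilon)\|x\|_1 .$$

Together with Corollary 3.3, this proves Theorem 1.3.

For Corollary 1.4, take $K=ck$. Then $A$ has $O(k)$ rows and columns and $O(1)$ nonzeros per column, with constants depending on $c$ and $\epsilon$. Let $B$ supply the remaining columns. By [2, Proposition 6 and Theorem 1], we can take $B$ to be a scaled expander matrix with the $(ck,\epsilon)$ RIP-1, $O(k\log\frac nk)$ rows and $O(\log\frac nk)$ nonzeros per column. Direct sums preserve the RIP-1, so $A\oplus B$ is the required matrix.

**Remark 4.2.** Weaker assumptions already rule out exact recovery. Suppose only that $R$ has convex sublevel sets and never increases when a coordinate is set to zero. It may take the value $+\infty$. If $u$ maximizes $R([e_u,0])$, then

$$R([\lambda Pe_u,0])\le R([e_u,0])\le R([e_u,\theta e_u]).$$

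The first and last vectors are distinct, nonnegative, and have the same measurements. So the sparse one is not the unique minimizer. This remains true if we add a nonnegativity constraint, or replace the constraint $Av=b$ by any loss on $Av-b$.

**Remark 4.3.** Some assumption beyond convexity is unavoidable. For any matrix $A$ with no nonzero $2k$-sparse kernel vector, consider the norm whose unit ball is the convex hull of the $k$-sparse $y$ with $\|Ay\|_2=1$. Let $x$ be one of these vectors. If a convex combination of them has image $Ax$, then strict convexity of $\ell_2$ forces each of its terms to have image $Ax$, and hence to equal $x$. So this norm recovers all $k$-sparse signals. For $k=1$ it is the penalty $\sum_i\|Ae_i\|_2|v_i|$, which shows that Theorem 1.3 needs $k\ge2$.

## 5. ANALYSIS OF WEIGHTED L1 MINIMIZATION

Now let $A$ be any matrix as in Theorem 1.5. Its columns have $\ell_1$ norm in $[1-\epsilon,1]$. Put $\tau=\epsilon/\Delta$, and define

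$$\phi(t)=\begin{cases}1&t\le\tau,\\[2pt]1+\dfrac{\log(t/\tau)}{\log(1/\tau)}&\tau\le t\le1,\\[6pt]2&t\ge1,\end{cases}\qquad\quad w_i=\sum_j|A_{ji}|\,\phi(|A_{ji}|).$$

These weights charge more for columns with large entries. We will see that a dense vector can imitate a sparse one only by using matrix entries that are mostly $\sqrt\rho$ times larger. If $\Delta$ is small enough, the extra charge outweighs the $O(\epsilon)$ slack in the RIP-1.

The first step is that, for a sparse vector, nearly all the mass comes from the largest term in each row. The proof follows [9].

**Lemma 5.1.** *For $K$-sparse $v$, let $o_j(v)=\sum_i|A_{ji}v_i|-\max_i|A_{ji}v_i|$. Then $\sum_jo_j(v)\le2\epsilon\|v\|_1$.*

*Proof.* Write $s_j$ and $m_j$ for the sum and the maximum in row $j$. Give the coordinates of $v$ independent random signs, and take expectations in the RIP-1. This yields

$$(1-\epsilon)\|v\|_1\le\sum_j\Big(\sum_iA_{ji}^2v_i^2\Big)^{1/2}\le\sum_j\sqrt{s_jm_j}\le\sum_j\Big(s_j-\frac{o_j(v)}2\Big).$$

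Since $\sum_js_j\le\|v\|_1$, the lemma follows. □

Fix $h\in\mathbb R^n$ and a set $S$ of at most $k$ coordinates. Let $J$ be the set of rows in which some column of $S$ is nonzero. Either hypothesis on $A$ gives $|J|\le k\Delta$. For $j\in J$, put

$$t_j=\tau+\sum_{i\in S}|A_{ji}|.$$

Sort the coordinates outside $S$ by decreasing $|h_i|$. Cut them into blocks $T_1,T_2,\dots$ of size $N=K-k$, where the last may be shorter, and let $U=S\cup T_1$. For $\Lambda\ge1$, define

$$E(\Lambda)=\sum_{j\in J}\ \sum_{i\notin U:\ |A_{ji}|\le\Lambda t_j}|A_{ji}h_i|.$$

This is the mass that the tail of $h$ sends to $J$ through small entries.

**Lemma 5.2.** $E(\Lambda)\le\epsilon\,(2+3\Lambda k/N)\,\|h\|_1$.

*Proof.* Fix $r\ge2$ and let $v=\Lambda\mathbf 1_S+\mathbf 1_{T_r}$, which is $K$-sparse. For $j\in J$, let $\sigma_j$ be the sum of $|A_{ji}|$ over those $i\in T_r$ with $|A_{ji}|\le\Lambda t_j$.

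If $\max_i|A_{ji}v_i|>\Lambda t_j$, then the largest term is not counted in $\sigma_j$, so $o_j(v)\ge\sigma_j$. Otherwise,

$$o_j(v)\ge\sigma_j+\Lambda(t_j-\tau)-\Lambda t_j=\sigma_j-\Lambda\tau .$$

By Lemma 5.1,

$$\sum_{j\in J}\sigma_j\le2\epsilon(\Lambda k+N)+\Lambda\tau k\Delta=\epsilon(2N+3\Lambda k).$$

Each $i\in T_r$ has $|h_i|\le\|h_{T_{r-1}}\|_1/N$. Multiplying by this bound and summing over $r$ gives the result. □

We have $N\ge K/2\ge k$ and $\rho\ge2000$. So the lemma gives

$$E(1)\le5\epsilon\|h\|_1,\qquad E(\sqrt\rho)\le\Big(2\epsilon+\frac6{\sqrt\rho}\Big)\|h\|_1\le\frac17\|h\|_1.\tag{9}$$

These two bounds imply a robust null space property for $W$.

**Lemma 5.3.** $W(h_{S^c})-W(h_S)\ge8\epsilon\|h\|_1-3\|Ah\|_1$.

*Proof.* Let $y_j=\sum_{i\notin U}|A_{ji}h_i|$ and $Y=\sum_jy_j$. Put $\phi_j=\phi(t_j)$ for $j\in J$, and $\phi_j=0$ otherwise.

We first bound $W(h_S)$ from above. The quantities $\sum_{i\in U}|A_{ji}h_i|-|(Ah_U)_j|$ are nonnegative, and by the RIP-1 their sum over $j$ is at most $\epsilon\|h\|_1$. Also $|(Ah_U)_j|\le y_j+|(Ah)_j|$ and $\phi_j\le2$. Since $\phi$ is nondecreasing,

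$$W(h_S)\le\sum_j\phi_j\sum_{i\in U}|A_{ji}h_i|\le\sum_j\phi_jy_j+2\|Ah\|_1+2\epsilon\|h\|_1.\tag{10}$$

Next we bound $W(h_{S^c})$ from below. The assumptions on $\Delta$ and $\epsilon$ give

$$\log\frac1\tau\le\Big(\frac1{100\epsilon}+1\Big)\log\rho\le\frac{0.011}\epsilon\log\rho .$$

Consider the difference $\phi(|A_{ji}|)-\phi_j$ for an entry with $i\notin U$.

- If $j\in J$ and $|A_{ji}|\le t_j$, it is at least $-1$.
- If $j\in J$ and $t_j<|A_{ji}|\le\sqrt\rho\,t_j$, it is at least $0$.
- If $j\in J$ and $|A_{ji}|>\sqrt\rho\,t_j$, then $\tau\le t_j<|A_{ji}|\le1$, so it is at least $\log\sqrt\rho/\log(1/\tau)\ge45\epsilon$.
- If $j\notin J$, it is at least $1\ge45\epsilon$.

Summing with weights $|A_{ji}h_i|$ gives

$$W(h_{S^c})\ge\sum_j\phi_jy_j-E(1)+45\epsilon\big(Y-E(\sqrt\rho)\big).\tag{11}$$

It remains to show that $Y$ is large. The column norms give $Y\ge(1-\epsilon)\|h_{U^c}\|_1$. The RIP-1 gives $Y\ge\|Ah_{U^c}\|_1\ge(1-\epsilon)\|h_U\|_1-\|Ah\|_1$. Averaging these and using (9),

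$$Y-E(\sqrt\rho)\ge\Big(\frac{1-\epsilon}2-\frac17\Big)\|h\|_1-\frac12\|Ah\|_1\ge\frac13\|h\|_1-\frac12\|Ah\|_1 .$$

Subtracting (10) from (11) now leaves at least $(15-5-2)\epsilon\|h\|_1-3\|Ah\|_1$. □

To finish, let $S$ index the $k$ largest coordinates of $x$ in absolute value, and let $h=\widehat x-x$. Optimality of $\widehat x$ gives

$$W(\widehat x)-W(x)\le3\|\mu\|_1-3\|Ah-\mu\|_1\le6\|\mu\|_1-3\|Ah\|_1 .$$

On the other hand, by the triangle inequality, Lemma 5.3 and $w_i\le2$,

$$\begin{aligned}W(\widehat x)-W(x)&\ge W(h_{S^c})-W(h_S)-2W(x_{S^c})\\&\ge8\epsilon\|h\|_1-3\|Ah\|_1-4\|x_{S^c}\|_1 .\end{aligned}$$

Hence $8\epsilon\|h\|_1\le6\|\mu\|_1+4\|x_{S^c}\|_1$, which proves Theorem 1.5.

## 6. CONCLUSION

On general RIP-1 matrices, SSMP achieves a guarantee that no sign-invariant convex penalty can match, regardless of running time. For small $\epsilon$ and $K\ge2k\ge4$, the gap opens at column sparsity $(K/(\epsilon k))^{\Theta(1/\epsilon)}$. Row operations and column rescaling cannot make L1 minimization work on our matrices, so they cannot turn them into good expanders or good $\ell_2$ RIP matrices. The extension from expanders to RIP-1 matrices in [1] therefore covers new recovery problems.

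We have not determined the constant in the exponent. It also remains open whether every RIP-1 matrix admits an efficiently computable convex regularizer that uses the signs of the signal. The norm in Remark 4.3 succeeds, but its definition ranges over all $\binom nk$ supports.
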